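\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{assumption}[global]{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Luk}{\ensuremath{\text{\textbf{\upshape\L}}}}
\newcommand{\Gog}{\ensuremath{\mathbf{\Pi}}}
\newcommand{\RatL}{\ensuremath{[0,1]_\mathbb{Q}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Der}{\mathcal{D}}

\begin{document}

\title{A short proof of Vychodil's completeness theorem
  for rational fuzzy attribute logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We give a short, self-contained proof of Vychodil's theorem that rational
  fuzzy attribute logic is Pavelka complete over every rationally closed
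  residuated lattice on $[0,1]$ whose residuum is continuous in the second
  argument. The proof rests on a single lemma, obtained from one axiom by
  finitely many cuts. It requires only that the multiplication preserves
  rationals and that $b \mapsto (a \rightarrow b)$ is continuous for
  rational~$a$; given the former condition, the latter is also necessary.
  Under Vychodil's original hypotheses, we further show that degrees of
  provability by finite theories are rational and attained, and that
  provability by finite theories is decidable if the operations are
  computable on rationals.
\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper, we revisit the completeness of rational fuzzy attribute logic
(RFAL), introduced by Vychodil~\cite{Vy}. A formula of RFAL is a rule
$A \Rightarrow B$ whose two sides prescribe rational lower bounds for the
truth degrees of finitely many propositional variables, as in
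\begin{quote}
  if the degree of $p$ reaches $0.7$ and the degree of $q$ reaches $0.4$, \\
  then the degree of $r$ reaches $0.9$.
\end{quote}
The rules are interpreted in a residuated lattice $\mathbf{L}$ on $[0,1]$.
A theory $\Sigma$ assigns two numbers to each rule: the degree
$||A \Rightarrow B||_\Sigma$ to which the rule holds in all models, and the
degree $|A \Rightarrow B|_\Sigma$ to which it can be established by finite
proofs. Equality of such numbers is the form of completeness due to
Pavelka~\cite{Pav}, see also~\cite{Haj}. The main result of~\cite{Vy},
Theorem~2 there, states that the equality holds whenever the operations of
$\mathbf{L}$ preserve rationals and the residuum is continuous in the second
argument. Earlier completeness theorems for these rules assumed a finite
$\mathbf{L}$~\cite{BeVy:ADG} or added an infinitary deduction
rule~\cite{BeVy:Fal,KuVy}. A later, lattice-theoretic treatment of if-then
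rules can be found in~\cite{CoEnMoVy}.

The proof in~\cite{Vy} is the only proof of the theorem known to us. It first
develops a calculus of provability degrees, consisting of the laws
\begin{align}
  c \rightarrow |A \Rightarrow B|_\Sigma
  &= |A \Rightarrow c{\otimes}B|_\Sigma,
  \label{eqn:law1} \\
  \textstyle\bigwedge\{|A \Rightarrow B_i|_\Sigma;\, i \in I\}
  &= |A \Rightarrow \textstyle\bigcup\{B_i;\, i \in I\}|_\Sigma
  \qquad (I \text{ finite}),
  \label{eqn:law2} \\
  |A \Rightarrow B|_\Sigma \otimes |B \Rightarrow C|_\Sigma
  &\leq |A \Rightarrow C|_\Sigma,
  \label{eqn:law3}
\end{align}
see~\cite[Lemmas 4--6]{Vy}. Their proofs use the complete distributivity of
$[0,1]$ and derived deduction rules taken from~\cite{BeVy:ADG}. A fourth lemma
then combines the laws to construct a model.

We show that this calculus can be omitted altogether. Let $A^+$ be the union
of all $C$ such that $A \Rightarrow C$ is provable. If a rational $c$ lies
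\emph{strictly} below the degree to which $E$ is contained in $A^+$, then
finitely many of these $C$ already cover $c{\otimes}E$. Such a covering is an
axiom of RFAL, and cuts turn it into a proof of $A \Rightarrow c{\otimes}E$.
Applied to the antecedents in $\Sigma$, this observation shows that $A^+$ is
a model. Applied to $B$, it finishes the proof.

The closure $A^+$ is the classic device for proving the completeness of
Armstrong's axioms~\cite{Arm,Mai}, which Belohlavek and
Vychodil~\cite{BeVy:ADG} carried over to finite $\mathbf{L}$. It also
coincides with the model which is defined in~\cite{Vy} by means of provability
degrees. Our contribution is the direct verification that it works
over $[0,1]$. This verification needs weaker hypotheses than those
of~\cite{Vy}, and the continuity which it does need turns out to be necessary.

We also reprove the accompanying result~\cite[Theorem 3]{Vy}: for finite
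theories over the \L ukasiewicz or the Goguen algebra, provability degrees are
rational and attained, and provability is decidable. In~\cite{Vy}, the first
algebra is handled through its finite subchains and the second one through an
analysis of cycles in a fixed point iteration. We give one argument which
covers every $\mathbf{L}$ satisfying the hypotheses
of~\cite[Theorem 2]{Vy}; for decidability, we assume that the operations are
computable on rationals.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:rfal} recalls
the logic and states the two theorems, which are proved in
Section~\ref{sec:proofs}. Section~\ref{sec:nec} contains the converse of the
completeness theorem. Our proofs use no result of~\cite{Vy}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\mathbf{L} = \langle [0,1],\wedge,\vee,\otimes,\rightarrow,0,1\rangle$
is a residuated lattice on the naturally ordered real unit interval. This
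means that $\otimes$ is commutative and associative, has $1$ as its neutral
element, and satisfies the \emph{adjointness} condition: $a \otimes b \leq c$
iff $a \leq b \rightarrow c$. It follows that $\otimes$ is isotone and
distributes over suprema, that $1 \rightarrow b = b$, and that
$a \rightarrow b = 1$ iff $a \leq b$. Moreover, the map
$b \mapsto (a \rightarrow b)$ is isotone and preserves infima,
see~\cite{Haj,KMP}. Hence, for a given $a$, this map is continuous iff
\begin{align}
  a \rightarrow \textstyle\bigvee\{b_i;\, i \in I\}
  &= \textstyle\bigvee\{a \rightarrow b_i;\, i \in I\}
  \quad\text{for all non-empty families of } b_i.
  \label{eqn:cont}
\end{align}

We write $\RatL$ for $[0,1] \cap \mathbb{Q}$. Following~\cite{Vy},
$\mathbf{L}$ is \emph{rationally closed} if $\RatL$ is closed under both
$\otimes$ and $\rightarrow$. The basic examples are the \L ukasiewicz algebra
$\Luk$, with $a \otimes b = \max\{0,a+b-1\}$ and
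$a \rightarrow b = \min\{1,1-a+b\}$, and the Goguen algebra $\Gog$, with
$a \otimes b = ab$ and $a \rightarrow b = \min\{1,b/a\}$ for $a > 0$. Both are
rationally closed and satisfy~\eqref{eqn:cont} for all $a$.

Let $\Var$ be a denumerable set of propositional variables. By an
\emph{$\mathbf{L}$-set}, or an \emph{evaluation}, we mean a map from $\Var$ to
$[0,1]$. It is \emph{finite} if it is non-zero at only finitely many variables,
and \emph{rational} if its values lie in $\RatL$. Containment $\subseteq$,
unions, and multiples $c{\otimes}A$ are obtained by applying $\leq$, suprema,
and $\otimes$ pointwise. The zero map is denoted by $\emptyset$, and
$\{{}^{a\!}/p\}$ is the map with value $a$ at $p$ and $0$ elsewhere. The
\emph{subsethood degree} of $A$ in $e$ is
\begin{align*}
  S(A,e) &= \textstyle\bigwedge\{A(p) \rightarrow e(p);\, p \in \Var\}.
\end{align*}
It is isotone in $e$, and adjointness gives
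\begin{align}
  c \leq S(A,e) \quad\text{iff}\quad c{\otimes}A \subseteq e
  \label{eqn:adj}
\end{align}
for every $c \in [0,1]$.

\section{Rational fuzzy attribute logic}\label{sec:rfal}
This section recalls the definitions of~\cite{Vy} and states our results.
A \emph{formula} is an expression $A \Rightarrow B$ in which $A$ and $B$ are
finite rational $\mathbf{L}$-sets. A \emph{theory} is an arbitrary set of
formulas. The truth degree of a formula under an evaluation $e$, which need
not be finite or rational, is
\begin{align*}
  ||A \Rightarrow B||_e &= S(A,e) \rightarrow S(B,e).
\end{align*}
A \emph{model} of a theory $\Sigma$ is an evaluation $e$ under which all
members of $\Sigma$ have degree~$1$, i.e., $S(E,e) \leq S(F,e)$ for all
$E \Rightarrow F \in \Sigma$. The \emph{degree of entailment} is
\begin{align*}
  ||A \Rightarrow B||_\Sigma &=
  \textstyle\bigwedge\{||A \Rightarrow B||_e;\, e \text{ is a model of } \Sigma\}.
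\end{align*}

The following standing assumption is just what is needed for the rule (Mul)
below to produce formulas.

\begin{assumption}\label{ass:rat}
  If $a,b \in \RatL$, then $a \otimes b \in \RatL$.
\end{assumption}

The \emph{axioms} are the formulas $A{\cup}B \Rightarrow B$, i.e., all
formulas whose consequent is contained in their antecedent. There are two
deduction rules, in which $A,B,C,D$ are finite rational $\mathbf{L}$-sets and
$c \in \RatL$:
\begin{quote}
  (Cut)\quad $A \Rightarrow B$ and $B{\cup}C \Rightarrow D$ yield
  $A{\cup}C \Rightarrow D$; \\
  (Mul)\quad $A \Rightarrow B$ yields $c{\otimes}A \Rightarrow c{\otimes}B$.
\end{quote}
For $C = \emptyset$, (Cut) is the transitivity of $\Rightarrow$. We write
$\Sigma \vdash A \Rightarrow B$ if $A \Rightarrow B$ can be obtained from
axioms and members of $\Sigma$ by finitely many applications of the rules.
The \emph{degree of provability} is
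\begin{align*}
  |A \Rightarrow B|_\Sigma &=
  \textstyle\bigvee\{c \in \RatL;\, \Sigma \vdash A \Rightarrow c{\otimes}B\}.
\end{align*}

\begin{theorem}[Pavelka completeness]\label{th:compl}
  Suppose that Assumption~\ref{ass:rat} holds and that \eqref{eqn:cont} holds
  for every $a \in \RatL$. Then
  \begin{align}
    |A \Rightarrow B|_\Sigma = ||A \Rightarrow B||_\Sigma
    \label{eqn:compl}
  \end{align}
  for every theory $\Sigma$ and every formula $A \Rightarrow B$.
\end{theorem}

This includes~\cite[Theorem 2]{Vy}, where $\mathbf{L}$ is rationally closed
and \eqref{eqn:cont} is assumed for all $a \in [0,1]$, and so it applies to
$\Luk$ and $\Gog$. The next assertion includes~\cite[Theorem 3]{Vy}, which is
the special case of these two algebras.

\begin{theorem}\label{th:finite}
  Suppose that $\mathbf{L}$ is rationally closed and that \eqref{eqn:cont}
  holds for every $a \in [0,1]$. For every finite theory $\Sigma$ and every
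  formula $A \Rightarrow B$, the number $c = |A \Rightarrow B|_\Sigma$ is
  rational and $\Sigma \vdash A \Rightarrow c{\otimes}B$. If, in addition,
  $\otimes$ and $\rightarrow$ are computable on $\RatL$, then there is an
  algorithm which, given a finite $\Sigma$ and $A \Rightarrow B$, computes $c$
  and decides whether $\Sigma \vdash A \Rightarrow B$.
\end{theorem}

\section{Proofs and Notes}\label{sec:proofs}
In this section, the hypotheses of Theorem~\ref{th:compl} are in force. We fix
a theory $\Sigma$ and a finite rational $\mathbf{L}$-set $A$, and put
\begin{align*}
  \Der &= \{C;\, \Sigma \vdash A \Rightarrow C\},
  &
  A^+ &= \textstyle\bigcup\Der.
\end{align*}
Since $A \Rightarrow A$ is an axiom, we have $A \in \Der$ and
$A \subseteq A^+$.

\begin{lemma}\label{le:cover}
  Let $E$ be a finite rational $\mathbf{L}$-set and let $c \in \RatL$.
  If $c < S(E,A^+)$, then $\Sigma \vdash A \Rightarrow c{\otimes}E$.
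\end{lemma}
\begin{proof}
  Let $p_1,\ldots,p_n$ be the variables at which $E$ is non-zero. For
  each~$i$, condition~\eqref{eqn:cont} gives
  \begin{align*}
    c < E(p_i) \rightarrow A^+(p_i)
    = \textstyle\bigvee\{E(p_i) \rightarrow C(p_i);\, C \in \Der\},
  \end{align*}
  so $c \otimes E(p_i) \leq C_i(p_i)$ for some $C_i \in \Der$. Therefore,
  \begin{align*}
    A \cup C_1 \cup \cdots \cup C_n \Rightarrow c{\otimes}E
  \end{align*}
  is an axiom. Applying (Cut) with
  $A \Rightarrow C_1,\ldots,A \Rightarrow C_n$ in turn, we obtain
  $A \Rightarrow c{\otimes}E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compl}]
  \emph{Completeness.}
  Take $E \Rightarrow F \in \Sigma$ and $c \in \RatL$ with $c < S(E,A^+)$.
  Then $A \Rightarrow c{\otimes}E$ is provable by Lemma~\ref{le:cover}, and
  $c{\otimes}E \Rightarrow c{\otimes}F$ is provable by (Mul). By (Cut),
  $c{\otimes}F \in \Der$. Thus $c{\otimes}F \subseteq A^+$, i.e.,
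  $c \leq S(F,A^+)$. As the rationals are dense, $S(E,A^+) \leq S(F,A^+)$.
  So $A^+$ is a model of $\Sigma$, and $S(A,A^+) = 1$ gives
  \begin{align}
    ||A \Rightarrow B||_\Sigma
    \leq ||A \Rightarrow B||_{A^+}
    = S(B,A^+)
    \leq |A \Rightarrow B|_\Sigma,
    \label{eqn:chain}
  \end{align}
  where the last step follows from Lemma~\ref{le:cover} for $E = B$ and from
  density.

  \emph{Soundness.}
  Let $e$ be a model of $\Sigma$. Every provable formula $E \Rightarrow F$
  has the following property:
  \begin{align}
    \text{for all } s \in [0,1], \quad
    s{\otimes}E \subseteq e \text{ implies } s{\otimes}F \subseteq e.
    \label{eqn:sound}
  \end{align}
  Indeed, axioms have it by isotony, and members of $\Sigma$ have it
  by~\eqref{eqn:adj}. It is preserved by (Cut) since $\otimes$ distributes
  over $\cup$, and by (Mul) since $\otimes$ is associative. Now let
  $\Sigma \vdash A \Rightarrow c{\otimes}B$. Taking $s = S(A,e)$
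  in~\eqref{eqn:sound}, we get $S(A,e) \otimes c \leq S(B,e)$, i.e.,
  $c \leq ||A \Rightarrow B||_e$. Hence
  $|A \Rightarrow B|_\Sigma \leq ||A \Rightarrow B||_\Sigma$.
\end{proof}

\begin{corollary}\label{cor:least}
  $A^+$ is the least model of $\Sigma$ containing $A$, and
  $|A \Rightarrow B|_\Sigma = S(B,A^+)$ for every finite rational $B$.
\end{corollary}
\begin{proof}
  We have seen that $A^+$ is a model containing $A$. By~\eqref{eqn:sound} for
  $s = 1$, each model containing $A$ contains all members of $\Der$.
  By soundness, all terms in~\eqref{eqn:chain} are equal.
\end{proof}

\begin{remark}
  (a)
  The laws \eqref{eqn:law1}--\eqref{eqn:law3}, from which the original proof
  starts, are now by-products of Corollary~\ref{cor:least}. The first two
  become elementary properties of $S(\cdot,A^+)$, and the third one says that
  $|B \Rightarrow C|_\Sigma \leq ||B \Rightarrow C||_{A^+}$. The corollary
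  also gives $A^+(p) = |A \Rightarrow \{{}^{1\!}/p\}|_\Sigma$, which is the
  definition of the model in~\cite[Lemma 7]{Vy}.

  (b)
  The proof of~\eqref{eqn:law1} in~\cite{Vy} puts values of $\rightarrow$
  into formulas, so these values have to be rational. In our proof, the only
  multiplier is a freely chosen rational $c$. This is why
  Assumption~\ref{ass:rat} is sufficient.

  (c)
  Using a strict inequality to extract a finite cover is a standard idea from
  the theory of continuous lattices~\cite{GHKLMS}. The statement in~\cite{Vy}
  closest to Lemma~\ref{le:cover} is Lemma~13, by which $S(E,\cdot)$ preserves
  directed unions for finite $E$. There it is derived from complete
  distributivity and serves to study closure operators; it plays no part in
  the proof of completeness.
\end{remark}

The rest of the section deals with finite theories. From here to its end, we
assume that $\mathbf{L}$ is rationally closed and that \eqref{eqn:cont} holds
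for every $a \in [0,1]$. We need two observations. First, $\Der$ is closed
under finite unions: for $C_1,\ldots,C_n \in \Der$, apply the cuts from
Lemma~\ref{le:cover} to the axiom
$A \cup C_1 \cup \cdots \cup C_n \Rightarrow C_1 \cup \cdots \cup C_n$.
Second, we have a cancellation law:
\begin{align}
  a \rightarrow (a \otimes x) = x
  \quad\text{whenever } a \otimes x > 0.
  \label{eqn:cancel}
\end{align}
Here ``$\geq$'' is adjointness. For ``$\leq$'', note that
$0 \leq b < a \otimes x$ implies $a \rightarrow b < x$, and take the supremum
over all such $b$ using~\eqref{eqn:cont}.

\begin{lemma}\label{le:attained}
  If $\Sigma$ is finite, then $A^+ \in \Der$.
\end{lemma}
\begin{proof}
  Write $e = A^+$. Consider the finitely many variables at which $A$ or a side
  of some formula in $\Sigma$ is non-zero. The evaluation with value $1$ at
  these variables and $0$ elsewhere is a model containing $A$, so $e$ is
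  finite by Corollary~\ref{cor:least}. Let
  \begin{align*}
    P = \{p \in \Var;\, C(p) < e(p) \text{ for all } C \in \Der\}.
  \end{align*}
  Since $\Der$ is closed under finite unions, it is enough to show that $P$ is
  empty. Note that $e$ is positive on $P$, so $P$ is finite. For
  $t \in [0,1)$, we lower $e$ on $P$ by putting
  \begin{align*}
    e_t(p) &=
    \begin{cases}
      t \otimes e(p), & \text{if } p \in P, \\
      e(p), & \text{otherwise.}
    \end{cases}
  \end{align*}
  Thus $t{\otimes}e \subseteq e_t \subseteq e$. We say ``eventually'' to mean
  ``for all $t < 1$ sufficiently close to $1$''. As $t$ increases to $1$, the
  value $t \otimes e(p)$ increases to $e(p)$. Hence $e_t$ is eventually
  positive on $P$, and
  \begin{align}
    \text{each } C \in \Der \text{ is eventually contained in } e_t.
    \label{eqn:eventually}
  \end{align}

  Take $E \Rightarrow F \in \Sigma$. We claim that eventually
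  $S(E,e_t) \leq S(F,e_t)$. Put $s = S(E,e)$. Then $s{\otimes}E \subseteq e$
  and, since $e$ is a model, $s{\otimes}F \subseteq e$. There are two cases.
  \begin{itemize}
  \item[--]
    Suppose that $s \otimes E(p) = e(p)$ for some $p \in P$. Then
    $e_t(p) = E(p) \otimes (t \otimes s)$, and this value is eventually
    positive. By~\eqref{eqn:cancel} and the inclusions
    $(t \otimes s){\otimes}F \subseteq t{\otimes}e \subseteq e_t$, we
    eventually have
    \begin{align*}
      S(E,e_t) \leq E(p) \rightarrow e_t(p) = t \otimes s \leq S(F,e_t).
    \end{align*}
  \item[--]
    Suppose that $s \otimes E(p) < e(p)$ for all $p \in P$. Outside $P$, the
    supremum defining $e(p)$ is attained. So for every $p \in \Var$ there is
    $C \in \Der$ with $s \otimes E(p) \leq C(p)$. Since $E$ is finite, taking
    a finite union gives a single $C \in \Der$ with
    $s{\otimes}E \subseteq C$. Then $s \leq S(E,C) \leq S(E,e) = s$, so
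    $s = S(E,C)$ is rational. Now $C \Rightarrow s{\otimes}E$ is an axiom and
    (Mul) gives $s{\otimes}E \Rightarrow s{\otimes}F$, whence
    $s{\otimes}F \in \Der$ by two cuts. By~\eqref{eqn:eventually}, we
    eventually have $s{\otimes}F \subseteq e_t$ and thus
    \begin{align*}
      S(E,e_t) \leq s \leq S(F,e_t).
    \end{align*}
  \end{itemize}
  This proves the claim. Since $\Sigma$ is finite and $A \in \Der$, there is
  $t < 1$ for which $e_t$ is a model of $\Sigma$ containing $A$. By
  Corollary~\ref{cor:least}, $e_t = e$. If there were $p \in P$, we would have
  $e(p) \otimes t = e(p) > 0$, and~\eqref{eqn:cancel} would give
  $t = e(p) \rightarrow e(p) = 1$. Hence $P$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
  By Lemma~\ref{le:attained}, $A^+$ is finite and rational, and
  $\Sigma \vdash A \Rightarrow A^+$. By Corollary~\ref{cor:least},
  $c = S(B,A^+)$, which is a minimum of finitely many rationals. So $c$ is
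  rational, $A^+ \Rightarrow c{\otimes}B$ is an axiom, and (Cut) gives
  $\Sigma \vdash A \Rightarrow c{\otimes}B$.

  Let $\otimes$ and $\rightarrow$ be computable on $\RatL$. Then we can
  enumerate the formulas provable by $\Sigma$, and we can test whether a given
  finite rational $\mathbf{L}$-set is a model of $\Sigma$. We run the
  enumeration until it lists a formula $A \Rightarrow C$ such that $C$ is
  a model of $\Sigma$ containing $A$. The search stops because $A^+$
  qualifies. Moreover, the $C$ found equals $A^+$: we have $C \subseteq A^+$
  since $C \in \Der$, and $A^+ \subseteq C$ by Corollary~\ref{cor:least}.
  Finally, $c = S(B,C)$, and $\Sigma \vdash A \Rightarrow B$ iff
  $B \subseteq C$.
\end{proof}

\begin{remark}
  (a)
  Testing whether a fixed point is the least one by lowering it uniformly on
  a set of coordinates is a known technique. Baldan, Eggert, K\"onig, and
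  Padoan~\cite{BaEgKoPa} develop it for non-expansive maps over MV-chains.
  In Lemma~\ref{le:attained}, we apply the idea to the coordinates whose value
  is not reached by any proof. The law~\eqref{eqn:cancel} is not new either:
  it is a form of weak cancellativity~\cite{MoNoHo}, cf.\ also~\cite{Jay} on
  the continuity of residua.

  (b)
  Theorem~\ref{th:finite} applies to structures other than $\Luk$ and $\Gog$.
  An example is the Hamacher product $a \otimes b = ab/(a+b-ab)$, with
  $0 \otimes 0 = 0$, whose residuum is $a \rightarrow b = ab/(a-b+ab)$ for
  $a > b$.
\end{remark}

\section{Necessity of Continuity}\label{sec:nec}
It is observed in~\cite{Vy} that RFAL is not Pavelka complete over the standard
G\"odel algebra, the reason being that a proof uses only finitely many members
of a theory. In this section, we use the same idea to show that the continuity
hypothesis of Theorem~\ref{th:compl} cannot be weakened.

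\begin{theorem}\label{th:converse}
  Under Assumption~\ref{ass:rat}, equality~\eqref{eqn:compl} holds for all
  theories and all formulas iff \eqref{eqn:cont} holds for every
  $a \in \RatL$.
\end{theorem}
\begin{proof}
  The ``if'' part is Theorem~\ref{th:compl}. Suppose that \eqref{eqn:cont}
  fails for some $a \in \RatL$ and a non-empty family $\{b_i;\, i \in I\}$
  with supremum $b$. By isotony, this means that
  $u = \bigvee\{a \rightarrow b_i;\, i \in I\}$ is smaller than
  $a \rightarrow b$. Fix $p \in \Var$ and let
  \begin{align*}
    \Sigma = \bigl\{\emptyset \Rightarrow \{{}^{x\!}/p\};\,
    x \in \RatL \text{ and } x < b\bigr\}.
  \end{align*}
  The models of $\Sigma$ are the evaluations $e$ with $e(p) \geq b$, so
  $||\emptyset \Rightarrow \{{}^{a\!}/p\}||_\Sigma = a \rightarrow b$. On the
  other hand, a proof of $\emptyset \Rightarrow c{\otimes}\{{}^{a\!}/p\}$ uses
  a finite subset of $\Sigma$, and this subset has $\{{}^{b_i\!}/p\}$ as
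  a model for some $i \in I$. The soundness part of Theorem~\ref{th:compl},
  whose proof does not use~\eqref{eqn:cont}, gives
  $c \leq a \rightarrow b_i \leq u$. Hence
  $|\emptyset \Rightarrow \{{}^{a\!}/p\}|_\Sigma \leq u < a \rightarrow b$,
  and \eqref{eqn:compl} fails.
\end{proof}

\subsubsection*{Conclusion}
Vychodil's completeness theorem follows from Armstrong's closure argument and
one finite covering step, with no calculus of provability degrees. For
residuated lattices on $[0,1]$ whose multiplication preserves rationals, the
continuity used in this step characterizes Pavelka completeness of RFAL. If the
structure is rationally closed and its residuum is continuous in the second
argument, then for finite theories the closure is itself a provable
consequent. This yields rational and attained provability degrees and, when the
operations are computable on rationals, decidability.

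\end{document}
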